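# Tight Conditional Lower Bounds for the Minmax Regret 1-Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a graph with interval vertex weights, the algorithm of Yu, Lin, and Wang finds a minmax regret 1-median in $O(mn^2+n^3\log n)$ time. This is about $n$ times the usual cost of a classical 1-median. We show that the extra factor is necessary, assuming that ∀∃-quantified CNF formulas of unbounded clause width cannot be evaluated exponentially faster than by exhaustive search. Under this hypothesis, no exact algorithm runs in $O(mn^{2-\varepsilon})$ time at any density $m=\Theta(n^\gamma)$ with rational $\gamma\in[1,2]$, and none runs in $O(n^{3-\varepsilon})$ time on planar graphs. Under the weaker hypothesis for unquantified CNF satisfiability, we exclude $O(n^{3-\varepsilon})$ time on general graphs and $O(n^{2-\varepsilon})$ time on planar graphs. The bounds hold for polynomially bounded integer lengths and weights, with the facility allowed anywhere on an edge.

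**Keywords:** Location theory, minmax regret optimization, medians, planar graphs, conditional lower bounds.

## 1 Introduction

The 1-median problem asks for a point of a network that minimizes the total weighted distance to the vertices. It is solvable in linear time on a tree [15]. On a graph with $n$ vertices and $m$ edges, some vertex is optimal [16], so $O(mn+n^2\log n)$ time suffices.

Weights represent demands, which are seldom known when a facility is placed. The minmax regret model [18] gives an interval for each weight and judges a location by its largest possible loss against the best location in hindsight. If the edge lengths are uncertain as well, the problem is strongly NP-hard [5]. Here the lengths are known.

On trees, a series of improvements [18,13,6,7,22,10] ended with the linear-time algorithm of Bhattacharya, Kameda, and Song [8], which matches the classical bound. On general graphs, Averbakh and Berman [6] obtained $O(mn^2\log n)$ time, and Yu, Lin, and Wang [22] obtained $O(mn^2+n^3\log n)$ time. To our knowledge, these bounds have not been improved by a polynomial factor, even on planar graphs. Yu, Lin, and Wang ended their paper with the challenge of closing the gaps between classical location problems and their minmax regret versions.

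We show that the gap for the 1-median cannot be closed, unless ∀∃-quantified CNF formulas admit an exponential speedup. Our bounds are summarized below, and the two hypotheses are stated in Section 2. Each entry holds for every $\varepsilon>0$ and concerns exact algorithms on polynomially bounded integer data.

| Graphs | Upper bound [22] | Excluded under the ∀∃-CNF hypothesis | Excluded under the CNF-SAT hypothesis |
|---|---|---|---|
| general | $O(mn^2+n^3\log n)$ | $O(mn^{2-\varepsilon})$, at each density | $O(n^{3-\varepsilon})$ |
| planar | $O(n^3\log n)$ | $O(n^{3-\varepsilon})$ | $O(n^{2-\varepsilon})$ |

Thus, under the ∀∃-CNF hypothesis, the algorithms of [6,22] have the optimal exponent in both classes. The weaker hypothesis already separates the problem from its classical version. Indeed, the shortest path algorithm of Alman and Vassilevska Williams [4] finds a classical 1-median on such data in $O(n^{2.9995})$ time.

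The closest earlier lower bound that we know is the conditional near-quadratic bound of Abboud, Vassilevska Williams, and Wang [3] for the classical median of a sparse graph. The use of quantified hypotheses for higher exponents follows Bringmann and Chaudhury [9], who studied polyline simplification. Grids that encode matrices in planar distances appear in [2,12]. The main new step here is a planar network whose regret function evaluates sums of arbitrary lookup tables. Uncertain weights supply convex functions, and fixed weights cancel their curvature.

Section 2 fixes the notation and the hypotheses. Section 3 treats general graphs, and Section 4 treats planar graphs. Section 5 lists the questions that remain.

## 2 Notation and Definitions

Let $G=(V,E)$ be a connected undirected graph with positive edge lengths. We write $x\in G$ for a vertex or an interior point of an edge, and $d(x,y)$ for the distance between two points. Each vertex $v$ has an interval $[w_v^-,w_v^+]$, and its weight is *fixed* if $w_v^-=w_v^+$. A *scenario* $S$ selects a weight $w_v^S$ from each interval. Define

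$$F(S,x)=\sum_{v\in V}w_v^S\,d(v,x),\qquad R(x,y)=\max_S\{F(S,x)-F(S,y)\},\qquad Z(x)=\max_{y\in G}R(x,y).$$

The *minmax regret 1-median problem* asks for $Z^*=\min_{x\in G}Z(x)$ and a point attaining it. Let $\varphi_v(z)=\max\{w_v^-z,\,w_v^+z\}$ and $z_+=\max\{z,0\}$.

**Lemma 2.1 [6].** *For all points $x$ and $y$, we have $R(x,y)=\sum_{v}\varphi_v(d(v,x)-d(v,y))$. Moreover, $Z(x)=\max_{y\in V}R(x,y)$.*

The distance matrix and any one value $Z(x)$ can therefore be computed in $O(mn+n^2\log n)$ time. Hence our two tight bounds also apply when the matrix is supplied, as in [22], and when only the location is requested.

The weights in [22] are positive, whereas our constructions use zero weights. This makes no difference. Let $K$ be $4n$ times the total edge length, and replace each interval by $[Kw_v^-+1,\,Kw_v^++1]$. By Lemma 2.1, the new optimum divided by $K$ is within $1/4$ of $Z^*$. In our constructions $Z^*$ is an integer, so rounding recovers it. In all theorems, lengths and weights are positive integers bounded by a fixed polynomial in $n$.

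Let $\Phi$ denote a CNF formula with $N$ variables and $M\ge N$ clauses of arbitrary width.

**CNF-SAT hypothesis [14].** *For no $\delta>0$ can the satisfiability of $\Phi$ be decided in $2^{(1-\delta)N}M^{O(1)}$ time.*

**∀∃-CNF hypothesis.** *For no rational $0<\theta<1$ and no $\delta>0$ can one decide in $2^{(1-\delta)N}M^{O(1)}$ time whether every assignment to the first $\lceil\theta N\rceil$ variables extends to a satisfying assignment of $\Phi$.*

The second hypothesis is the unbounded-width form of the ∀∃-SETH of [1,9]. It implies the first, because a satisfiability algorithm can be run once for each universal assignment. Unbounded width is essential. The subexponential algorithms reported in 2026 contradict the fixed-width forms, but they leave the CNF-SAT hypothesis open [19,20]. We know of no algorithm that contradicts the ∀∃-CNF hypothesis. Our reductions are deterministic, so the randomized forms of the hypotheses exclude randomized algorithms.

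## 3 Minmax Regret 1-Median on a General Graph

The expression $\min_x\max_yR(x,y)$ already contains the alternation that we need. However, the facility $x$ and its rival $y$ range over the same graph. Subsection 3.1 confines them to separate parts of it, and Subsection 3.2 gives the reduction.

### 3.1 Two-Sided Instances

A *two-sided instance* has two disjoint connected graphs $X$ and $Y$ with positive integer lengths. Their distances are denoted by $d_X$ and $d_Y$. Vertices $s,s'$ of $X$ and $r,r'$ of $Y$ are distinguished. Let $X_0$ be the set of *points* on shortest $s$–$s'$ paths of $X$. Let $Y_0$ be the set of *vertices* on shortest $r$–$r'$ paths of $Y$.

The instance also has a set of *clients*. Each client $v$ has:

- a weight interval with nonnegative integer endpoints;
- one or two vertices $p$ of $X$, its *$X$-ports*, each with an integer offset $o_{v,p}$;
- one vertex $q_v$ of $Y$, its *$Y$-port*.

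Put $u_v(x)=\min_p\{d_X(p,x)+o_{v,p}\}$. We call $u_v(x)-d_Y(q_v,y)$ the *argument* of $v$, and define

$$\Psi(x,y)=\sum_{v}\varphi_v\big(u_v(x)-d_Y(q_v,y)\big),\qquad \Psi^*=\min_{x\in X_0}\max_{y\in Y_0}\Psi(x,y).$$

A client is *detached* if its weight is fixed and $q_v=r$. Such clients will need no edge to $Y$, which matters for planarity. Let $W_0$ be their total weight.

The *assembled graph* $G$ consists of $X$ and $Y$, whose vertices have weight zero, and the following *new* vertices and edges.

| New vertices | Neighbors (edge length) | Interval |
|---|---|---|
| one per client $v$ | each $X$-port $p$ $(10L+o_{v,p})$; also $q_v$ $(10L)$ unless $v$ is detached | that of $v$ |
| two ballast vertices | $s$ $(10L)$, $r$ $(10L)$ | $[H,H]$ |
| two ballast vertices | $s'$ $(10L)$, $r'$ $(10L)$ | $[H,H]$ |
| one bonus vertex | $s$ $(11L)$, $r$ $(9L)$ | $[0,5W_0+1]$ |
| one bonus vertex | $s'$ $(11L)$, $r'$ $(9L)$ | $[0,5W_0+1]$ |
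| one shortcut vertex | $s$ $(9L)$, $r$ $(10L)$ | $[0,6]$ |

The parameters are chosen as follows. Let $\Delta$ be one plus the total length of $X$ and $Y$ plus the largest absolute offset. Let $W$ be the total upper weight of the non-ballast vertices. Set $H=2W\Delta$ and $L=5\Delta(W+4H)$.

Passing through the shortcut costs $19L$. Passing through any other new vertex costs at least $20L-2\Delta>19L+\Delta$. Three facts follow.

1. Distances within $X$ and within $Y$ are preserved in $G$.
2. For $x\in X$ and $y\in Y$, we have $d(x,y)=d_X(x,s)+19L+d_Y(r,y)$.
3. A new vertex that has an edge to a side reaches each point of that side by a shortest path starting with such an edge.

In particular, a detached client $v$ satisfies

$$d(v,y)=29L+u_v(s)+d_Y(r,y)\qquad(y\in Y).\tag{1}$$

Say that $x'$ *dominates* $x$ if $F(S,x')\le F(S,x)$ in every scenario $S$. Replacing the facility by a dominating point cannot increase $R$. Replacing the rival by one cannot decrease $R$.

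**Lemma 3.1.** *Every point of $G$ is dominated by a point of $X_0\cup Y$. Every vertex of $G$ is dominated by a vertex of $X_0\cup Y_0$.*

*Proof.* Let $F_0(x)$ be the sum of the distances from $x$ to the four ballast vertices. Then
$$F(S,x)-F(S,x')\ge H\,(F_0(x)-F_0(x'))-W\,d(x,x').$$
Hence $x'$ dominates $x$ whenever $F_0(x)-F_0(x')\ge d(x,x')/(2\Delta)$.

Suppose that $x$ lies on a new edge $(p,v)$, where $p\in X\cup Y$, at distance $\lambda\le 11L$ from $p$ along the edge. A ballast vertex $c\ne v$ has $d(c,p)\le10L+\Delta$ and $d(c,v)\ge19L$. Therefore
$$d(c,x)-d(c,p)\ge\min\{\lambda,\,9L-\Delta\}\ge\lambda/2.$$
At most one ballast vertex equals $v$, and its difference is at least $-\lambda$. So $F_0(x)-F_0(p)\ge\lambda/2$, and $p$ dominates $x$.

Now let $x\in X$, and put $e(x)=d_X(s,x)+d_X(x,s')-d_X(s,s')$. Then $F_0(x)=F_0(s)+2e(x)$, and $e(x)=0$ exactly on $X_0$. If $e(x)\ge1$, then $s$ dominates $x$. This covers all vertices of $X$ outside $X_0$.

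If $0<e(x)<1$, then $x$ is interior to an edge. Its shortest paths to $s$ and $s'$ leave that edge through the same endpoint $p$, since otherwise $e(x)$ would be an integer. Hence $e(x)=e(p)+2d_X(x,p)$. It follows that $e(p)=0$ and that $p$ dominates $x$.

The argument for vertices applies equally in $Y$. Since domination is transitive, the lemma follows. ∎

**Lemma 3.2.** *The assembled graph has $Z^*=\Psi^*+C$, where the integer $C$ is computable in near-linear time.*

*Proof.* For a new vertex $v$ and a point $x\in X\cup Y$, the distance $d(v,x)$ is within $\Delta$ of a multiple of $L$. That multiple depends only on $v$ and the side containing $x$. Since $2\Delta(W+4H)<L/2$, Lemma 2.1 shows that $R(x,y)$ is within $L/2$ of

$$\begin{cases}0&\text{if $x$ and $y$ are on the same side},\\ -19W_0L+4(5W_0+1)L=(W_0+4)L&\text{if }x\in X,\ y\in Y,\\ (19W_0+6)L&\text{if }x\in Y,\ y\in X.\end{cases}$$

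By Lemma 3.1, a best rival of any $x\in X$ can thus be found in $Y_0$. Also, every point of $X$ has smaller maximum regret than every point of $Y$. Using Lemma 3.1 again, we get $Z^*=\min_{x\in X_0}\max_{y\in Y_0}R(x,y)$.

Let $x\in X_0$ and $y\in Y_0$, and put $D=d_X(s,s')-d_Y(r,r')$. The ballast vertices contribute $2HD$ to $R(x,y)$. The bonus vertices contribute $(5W_0+1)(4L+D)$, and the shortcut contributes zero. A client that is not detached contributes its term of $\Psi$. By (1), a detached client contributes its term minus $w_v^+(19L+u_v(s))$. Thus $R-\Psi$ is constant on $X_0\times Y_0$, and two shortest path computations determine the constant. ∎

### 3.2 The Lower Bound

For vectors in $\{0,1\}^h$, write $\langle a,b,c,y\rangle=\sum_ja_jb_jc_jy_j$. The facility will select $a$ and $b$ by its edge, and $c$ by its position on that edge. The rival will select $y$.

**Lemma 3.3.** *Given nonempty lists $A,B,C,D$ of at most $n_0$ vectors each in $\{0,1\}^h$, one can construct a two-sided instance with*
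$$\Psi^*=\min_{a\in A,\,b\in B,\,c\in C}\ \max_{y\in D}\ \langle a,b,c,y\rangle.$$
*It has $O(hn_0)$ vertices and clients, and $|A||B|+O(hn_0)$ edges. All its numbers are $O(hn_0)$.*

*Proof.* Let $C=(c^1,\dots,c^{|C|})$ and $\ell=2|C|$. The vertices of $X$ are $s$, $s'$, the members of $A$ and $B$, and ports $p_j,p'_j$ for $1\le j\le h$. For all $a\in A$ and $b\in B$, add:

- edges $(s,a)$ and $(b,s')$ of length 1;
- an edge $(a,b)$ of length $\ell$;
- edges $(a,p_j)$ of length $1+a_j$ and $(b,p'_j)$ of length $1+b_j$.

The shortest $s$–$s'$ paths are exactly the paths $(s,a,b,s')$. For a point $x$ on such a path, put $t=d_X(s,x)$. Call $x$ a *station* if $t\in\{2,4,\dots,\ell\}$. At a station,
$$d_X(p_j,x)=t+a_j,\qquad d_X(p'_j,x)=\ell+2-t+b_j.$$
Indeed, both values are at most $\ell+1$, while a route through the opposite end of $(a,b)$ has length at least $\ell+2$.

The graph $Y$ contains a path of unit edges through the members of $D$, with ends $r$ and $r'$. It also contains ports $q_0,\dots,q_h$. Join each $y\in D$ to $q_j$ by an edge of length $|D|+1-y_j$, where $y_0=0$. These edges are shortest paths, and $Y_0=D$.

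For each pair $(k,j)$ with $c^k_j=1$, create a client with interval $[0,1]$ and ports $p_j,p'_j,q_j$. Choose its offsets so that its argument at a station is
$$\min\{t-2k+a_j,\ 2k-t+b_j\}+y_j-1.$$
It contributes $a_jb_jy_j$ if $t=2k$, and zero at every other station. So these clients contribute $\langle a,b,c^k,y\rangle$ in total at the station $t=2k$.

Finally, create *guard* clients with interval $[0,h]$, $X$-ports among $s,s'$, and $Y$-port $q_0$. Their arguments on $X_0\times Y_0$ are
$$2-t,\qquad t-\ell,\qquad \min\{t-2k,\ 2k+2-t\}\quad(1\le k<|C|).$$
Together they contribute $h\lambda$, where $\lambda$ is the distance from $x$ to a nearest station $x'$ on its path. At most $h$ clients contribute at $x'$, and each loses at most $\lambda$ when the facility moves to $x$. All other contributions are nonnegative. Hence $\Psi(x,y)\ge\Psi(x',y)$ for every $y\in Y_0$, and the minimum is attained at a station. ∎

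We now apply the split-and-list method of Williams [21]. Fix a rational $\gamma\in[1,2]$. Put $\nu=N/(\gamma+2)$ and $\theta=(\gamma+1)/(\gamma+2)$. Split the variables into four groups of sizes $\nu,(\gamma-1)\nu,\nu,\nu$, up to rounding, with the existential variables forming the last group.

Each assignment to a group yields a vector with four coordinates per clause. For an assignment to group $i$, coordinate $j$ of a clause is defined as follows.

- If $i<j$, it is 1 exactly when the assignment does not satisfy the clause.
- If $i=j$, it is 1 exactly when the assignment satisfies the clause.
- If $i>j$, it is 1.

The product in coordinate $j$ is 1 exactly when group $j$ is the first to satisfy the clause. So $\langle a,b,c,y\rangle$ counts the satisfied clauses, and the quantified formula is true if and only if $\Psi^*=M$.

To fix the density, attach at $s$ a connected graph with $\Theta(M2^\nu)$ vertices and $\Theta((M2^\nu)^\gamma)$ unit edges. This changes neither $X_0$ nor $\Psi^*$. The assembled graph has $n=\Theta(M2^\nu)$ and $m=\Theta(n^\gamma)$. By Lemma 3.2, an $O(mn^{2-\varepsilon})$-time algorithm with $0<\varepsilon<1$ would decide the formula in $2^{(1-\varepsilon/(\gamma+2))N}M^{O(1)}$ time. This proves our first tight bound.

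**Theorem 3.4.** *Assume the ∀∃-CNF hypothesis. For every rational $\gamma\in[1,2]$ and every $\varepsilon>0$, the minmax regret 1-median problem on graphs with $m=\Theta(n^\gamma)$ cannot be solved in $O(mn^{2-\varepsilon})$ time.*

For an unquantified formula, use three groups of $N/3$ variables for $A$, $B$, and $C$. Let each vector mark the clauses that its assignment does not satisfy, and let $D$ contain only the all-ones vector. Then $\Psi^*=0$ exactly when $\Phi$ is satisfiable, and $n=O(M2^{N/3})$. This gives the following.

**Theorem 3.5.** *Assume the CNF-SAT hypothesis. For every $\varepsilon>0$, the minmax regret 1-median problem on general graphs cannot be solved in $O(n^{3-\varepsilon})$ time.*

## 4 Minmax Regret 1-Median on a Planar Graph

Lemma 3.3 prescribes the distances from many vertices to many ports independently. In a planar graph, crossing shortest paths impose Monge inequalities on such distances. We will satisfy these inequalities by adding large shifts, and then encode the formula in a way that tolerates the shifts.

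### 4.1 A Grid for Monge Sequences

A sequence $f_1,\dots,f_J$ of functions on $\{0,\dots,I-1\}$ is *Monge* if every difference $f_{j+1}-f_j$ is nondecreasing. The next lemma is a variant of the grid constructions in [2,12].

**Lemma 4.1.** *Let $f_1,\dots,f_J$ be Monge, and let $\lambda\ge1$ be an integer. There is a plane graph with $O(IJ)$ vertices and all edge lengths at least $\lambda$, whose outer face contains leaves $a_0,\dots,a_{I-1},p_1,\dots,p_J$ in this order, such that $d(a_i,p_j)=C+f_j(i)$ for an integer $C$.*

*Proof.* Let $f_{\max}$ be an integer bound on all $|f_j(i)|$, and put $B=\lambda+4IJf_{\max}$. Take a grid with vertices $(i,j)$.

- The edge from $(i,j)$ to $(i+1,j)$ has length $B$.
- The edge from $(i,j)$ to $(i,j+1)$ has length $B+f_{j+1}(i)-f_j(i)$.
- The leaf $a_i$ is attached to $(i,1)$ with length $B(i+1)+f_1(i)$.
- The leaf $p_j$ is attached to $(I-1,j)$ with length $B(J+1-j)$.

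A simple grid path with $e$ edges has length within $2IJf_{\max}$ of $eB$. Therefore a shortest path from $(i,1)$ to $(I-1,j)$ uses the minimum number of edges, and it never decreases either coordinate. By the Monge property, it is cheapest to make all column changes in row $i$. Including the two leaf edges, the length is $B(I+J)+f_j(i)$. ∎

### 4.2 Simulating Table Systems

A *table system* with parameters $2\le I\le U$ and $J\ge1$ consists of:

- a nonempty set $T$ of even integers in $[0,U]$;
- integer functions $\alpha_j,\beta_j$ on $\{0,\dots,I-1\}$, bounded by $U$ in absolute value, such that $(0,\alpha_1,\dots,\alpha_J)$ and $(0,\beta_1,\dots,\beta_J)$ are Monge;
- arbitrary integer *tables* $g_1,\dots,g_J$ on $\{-3U,\dots,3U\}$.

Define
$$\Gamma(i,t,k)=\sum_{j=1}^Jg_j\big(t+\alpha_j(i)-\beta_j(k)\big),\qquad \Gamma^*=\min_i\,\min_{t\in T}\,\max_k\,\Gamma(i,t,k).$$
Let $g_{\max}$ be the largest absolute table entry.

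**Lemma 4.2.** *From a table system one can construct, in time near-linear in $JU$, a two-sided instance and integers $K\ge1$ and $C$ with $\Psi^*=K\Gamma^*+C$. Its assembled graph is planar and has $\Theta(JU)$ vertices. All numbers are bounded by a fixed polynomial in $J$, $U$, and $g_{\max}$.*

*Proof.* Extend the tables to real arguments by linear interpolation. Then $\Gamma$ is $2Jg_{\max}$-Lipschitz in $t$. Prepend the table $2Jg_{\max}\operatorname{dist}(z,T)$, with both shift functions zero. Its breakpoints are integers, because the members of $T$ are even. We may now let $t$ range over the real interval $[0,U]$ without changing $\Gamma^*$. From here on, $\Gamma$, $J$, and $g_{\max}$ refer to the enlarged system.

*The two sides.* Put $\zeta(i)=\alpha_J(i)+i$ and $\beta_0=-\sum_{j=1}^J\beta_j$. We apply Lemma 4.1 to the three sequences

$$-2\zeta,\ -\zeta,\ -\alpha_J,\dots,-\alpha_1,\ 0,\ \alpha_1,\dots,\alpha_J,\ \zeta',\ 2\zeta;\tag{2}$$
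$$\mu',\ \beta_0,\ 0,\ \beta_1,\dots,\beta_J,\ \mu;\tag{3}$$
$$\beta_1,\dots,\beta_J.\tag{4}$$

The functions $\zeta',\mu,\mu'$ are chosen in Steps 3 and 6 below, where the Monge conditions involving them are checked. The other conditions follow from the definition of a table system, which makes every $\alpha_j$ and $\beta_j$ with $j\ge1$ nondecreasing. Denote the leaf belonging to an entry $f$ of (2), (3), or (4) by $p[f]$, $q^-[f]$, or $q^+[f]$, respectively. Different entries have different leaves, even if they are equal as functions.

The side $X$ is the grid for (2), together with a vertex $s$ joined to every $a_i$ by an edge of length $5U$. Let $s'=p[0]$. Every edge $(s,a_i)$ begins a shortest $s$–$s'$ path. For $x\in X_0$, put $t=5U-d_X(s,x)$. Call $x$ *regular* if $0\le t\le U$.

A regular point lies on an edge $(s,a_i)$, at distance $t$ from $a_i$. The entries of (2) are bounded by $4U$ in absolute value, so a detour through $s$ does not shorten its route to any $p[f]$. Hence
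$$d_X(x,p[f])=t+f(i)+\text{const}.$$

The side $Y$ contains a path $y_0,\dots,y_{I-1}$, with $r=y_0$ and $r'=y_{I-1}$. Its edges have length $\Lambda$, one more than twice the largest absolute value in (3). Attach the grids for (3) and (4), built with $\lambda=I\Lambda$, by identifying their leaves $a_k$ with $y_k$. Every grid edge is longer than the whole path. Therefore $Y_0=\{y_0,\dots,y_{I-1}\}$, and
$$d_Y(y_k,q^\pm[f])=\min_{k'}\{\Lambda|k-k'|+f(k')\}+\text{const}=f(k)+\text{const}.$$

Consider a regular $x$ and $y=y_k$. A client on the ports $(p[f],q^\pm[f'])$ has argument $t+f(i)-f'(k)$. A client on $(s,q^-[f'])$ has argument $-t-f'(k)$. In both cases, the offset lets us add any integer constant.

Call an expression $\kappa t+P(i)+Q(k)$, with $\kappa,P,Q$ integral, a *remainder*. We add clients in six steps. The first produces $\Gamma$ together with unwanted terms, and the others remove those terms and confine the facility.

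*Step 1: the tables.* Let $\psi$ be a convex piecewise linear function on a bounded interval, with integer breakpoints and integer values at integers. Up to an affine function with integer coefficients, it equals
$$\sum_h\big(\psi(h+1)-2\psi(h)+\psi(h-1)\big)(z-h)_+,$$
where $h$ ranges over the interior integers. A term $w(z-h)_+$ is the contribution of a client with interval $[0,w]$ and argument $z-h$. Thus clients on a common pair of ports realize $\psi$ up to a remainder.

Let $\operatorname{sq}$ be the linear interpolation of $z^2$ between integers, and put $c=2g_{\max}+1$. Realize the convex functions

- $c\operatorname{sq}+g_j$ on $(p[\alpha_j],q^+[\beta_j])$, for $1\le j\le J$;
- $c\operatorname{sq}$ on $(p[-\alpha_j],q^-[\beta_j])$, for $1\le j\le J$;
- $2c\operatorname{sq}$ on $(s',q^-[\beta_0])$.

The first two kinds are needed for $|z|\le3U$, and the last for $|z|\le(J+1)U$. This takes $\Theta(JU)$ clients. Since $\sum_{j=0}^J\beta_j=0$, we have
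$$\sum_{j=1}^J\big[(t+\alpha_j-\beta_j)^2+(t-\alpha_j-\beta_j)^2\big]+2(t-\beta_0)^2=2(J+1)t^2+2\sum_{j=1}^J\alpha_j^2+2\sum_{j=0}^J\beta_j^2,$$
where $\alpha_j=\alpha_j(i)$ and $\beta_j=\beta_j(k)$. All mixed products have cancelled. Interpolating between integer values of $t$, we find that the clients contribute
$$\Gamma(i,t,k)+2c(J+1)\operatorname{sq}(t)+\text{a remainder}.$$

*Step 2: cancelling the curvature.* For each $\sigma\in\{-1,1\}$ and each integer $|h|\le3U$, add a detached client of weight $c(J+1)$ with $X$-ports $s$ and $p[2\sigma\zeta]$. Choose its offsets so that
$$u_v(x)=\min\{h-t,\ t+2\sigma\zeta(i)-h\}=\sigma\zeta(i)-|t+\sigma\zeta(i)-h|.$$
For $|z|\le3U$, we have $\sum_{|h|\le3U}|z-h|=\operatorname{sq}(z)+3U(3U+1)$. These clients therefore contribute
$$-2c(J+1)\big(\operatorname{sq}(t)+\zeta(i)^2\big)-W_0\,d_Y(r,y)+\text{const},$$
where $W_0$ is their total weight. Add one client of fixed weight $W_0$ on $(s',r')$. The sum $d_Y(r,y)+d_Y(r',y)$ is constant on $Y_0$, so the total is now
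$$\Gamma(i,t,k)+\kappa t+P(i)+Q(k)+\text{const}.$$
Here $\kappa,P,Q$ are explicit and do not depend on $\zeta',\mu,\mu'$, or $\Lambda$. Below, $\kappa$ and $Q$ denote their current values.

*Step 3: cancelling $P$.* Shift $P$ by a constant and choose an integer $K\ge1$ so that $-K\le P\le0$. Define $\zeta'=\zeta-P/K$. Both
$$\zeta'(i)-\alpha_J(i)=i-P(i)/K\quad\text{and}\quad 2\zeta(i)-\zeta'(i)=\alpha_J(i)+i+P(i)/K$$
are nondecreasing, so (2) is Monge. Also $|\zeta'|\le4U$. Add clients of fixed weight $K$ on $(p[\zeta'],q^+[\beta_J])$ and on $(p[-\zeta],q^-[\beta_J])$. They contribute $2Kt-P(i)-2K\beta_J(k)$, which removes $P$.

*Step 4: cancelling $\kappa$.* Add a client of fixed weight $|\kappa|$. Put it on $(s',q^-[0])$ if $\kappa<0$, and on $(s,q^-[\beta_J])$ otherwise. This removes $\kappa t$, and its only other effect is on $Q$.

*Step 5: confining the facility.* Let $H'$ be two plus the total upper weight of the clients so far. On $(s',q^-[0])$, add two clients with interval $[0,H']$ and arguments $t$ and $t-U$. On $(s,q^-[\beta_J])$, add one client of fixed weight $H'$. These three clients use only $s$ and $s'$ as $X$-ports. So at every $x\in X_0$, regular or not, they contribute
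$$H'\big(t_++(t-U)_+-t-\beta_J(k)\big)=H'\operatorname{dist}(t,[0,U])-H'\beta_J(k).$$
At regular points, only $Q$ changes.

*Step 6: cancelling $Q$.* Put $A=2\max|Q|+2\max|\beta_0|$, and define $\mu(k)=\beta_J(k)+Ak$ and $\mu'=Q-\mu$. Both $\mu-\beta_J$ and $\beta_0-\mu'$ are nondecreasing, so (3) is Monge. Add clients of fixed weight 1 on $(s,q^-[\mu])$ and on $(s',q^-[\mu'])$. Together they contribute $-Q(k)$.

*The value.* At regular points we now have $\Psi(x,y_k)=\Gamma(i,t,k)+\text{const}$. Suppose that $x\in X_0$ is not regular. Move it along its shortest $s$–$s'$ path to the nearest regular point, a distance $\lambda$. The clients of Step 5 lose $H'\lambda$. The other clients have total upper weight $H'$, so they gain at most $H'\lambda$. Hence a regular point is optimal.

All lengths are multiples of $1/K$. Multiplying the lengths and offsets by $K$ makes them integers and gives $\Psi^*=K\Gamma^*+C$. We find $C$ by evaluating $\Psi$ at $(a_0,y_0)$. Each step increases the numbers only polynomially.

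*Planarity.* Draw $s$ beside the leaves $a_i$, so that the outer face of $X$ contains
$$s,\ p[-2\zeta],\ p[-\zeta],\ p[-\alpha_J],\dots,p[-\alpha_1],\ s',\ p[\alpha_1],\dots,p[\alpha_J],\ p[\zeta'],\ p[2\zeta]$$
in cyclic order. Each detached client joins $s$ to one of its two neighbors in this order. So the detached clients can be drawn while keeping all listed vertices on the outer face.

Draw the two grids of $Y$ on opposite sides of its path. The outer face of $Y$ then contains
$$r,\ q^-[\mu],\ q^-[\beta_J],\dots,q^-[\beta_1],\ q^-[0],\ q^-[\beta_0],\ q^-[\mu'],\ r',\ q^+[\beta_1],\dots,q^+[\beta_J]$$
in cyclic order. Every remaining new vertex has one neighbor in each list. The pairs of neighbors are, in order:

- $s$ with $r$, $q^-[\mu]$, and $q^-[\beta_J]$;
- $p[-\zeta]$ with $q^-[\beta_J]$, and then $p[-\alpha_j]$ with $q^-[\beta_j]$ for $j=J,\dots,1$;
- $s'$ with $q^-[0]$, $q^-[\beta_0]$, $q^-[\mu']$, and $r'$;
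- $p[\alpha_j]$ with $q^+[\beta_j]$ for $j=1,\dots,J$, and then $p[\zeta']$ with $q^+[\beta_J]$.

This sequence never moves backward in either list. With the two lists facing each other, all these connections can be drawn without crossings. ∎

### 4.3 The Lower Bound

The indices $i$, $t$, and $k$ will encode assignments to three groups of variables. A table does not see $t$ itself, but only a sum in which $t$ is masked by multiples of $i$ and $k$. The low-order digits of the shifts have room to unmask a small fraction of $t$.

We therefore approximate each clause by a sum of terms, each reading only such a fraction. This uses a known small-error polynomial approximation of the AND function [17,11]. We include a proof in the form needed.

**Lemma 4.3.** *Fix $0<\eta\le1$. Given $M$, one can compute in $M^{O(1)}$ time an integer $\rho=O(\log M)$ and integers $\omega_a$ with $|\omega_a|\le9M4^\rho$ that have the following property. With $\Omega=8M2^\rho$, for every $\xi\in\{0,1\}^\rho$ the number*
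$$\frac1\Omega\sum_{A\subseteq\{0,\dots,\rho-1\},\ |A|\le\eta\rho}\omega_{|A|}\prod_{l\in A}\xi_l$$
*is within $1/(4M)$ of 1 if $\xi=0$, and within $1/(4M)$ of 0 otherwise.*

*Proof.* Choose an integer $\lambda\ge2$ so large that $1+\lambda e\le\eta\lambda^2$, where $e=\lceil\log_2(6\lambda^2)\rceil$. Put $h=\lceil\log_2(8M)\rceil$ and $\rho=\lambda^2h$. Let $T_\lambda$ be the Chebyshev polynomial of degree $\lambda$, and define
$$f(z)=\prod_{a=1}^h\Big(1-\frac za\Big)\cdot\left(\frac{T_\lambda(1+(h-z)/\rho)}{T_\lambda(1+h/\rho)}\right)^{eh}.$$
Its degree is at most $\eta\rho$. Also $f(0)=1$ and $f(1)=\dots=f(h)=0$.

Let $z$ be an integer with $h<z\le\rho$. The product has absolute value $\binom{z-1}{h}\le(3\lambda^2)^h$. The numerator of the fraction has absolute value at most 1. The denominator is at least 2, since $T_\lambda(1)=1$, $T'_\lambda(1)=\lambda^2$, and $T_\lambda$ is convex beyond 1. Thus $|f(z)|\le2^{-h}\le1/(8M)$.

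Write $f(z)=\sum_af_a\binom za$. The coefficient $f_a$ is the $a$-th forward difference of $f$ at zero, so $|f_a|\le2^\rho$. For $z=\sum_l\xi_l$, we have $\binom za=\sum_{|A|=a}\prod_{l\in A}\xi_l$. Let $\omega_a$ be the integer nearest to $\Omega f_a$. Rounding adds an error of at most $2^\rho/(2\Omega)=1/(16M)$. ∎

**Lemma 4.4.** *Fix $0<\eta\le1$. Suppose that the variables of $\Phi$ are split into three groups of at most $\nu$ variables each, where $1\le\nu\le N$. In $2^{(1+2\eta)\nu}M^{O(1)}$ time one can construct an integer $\Omega>0$ and a table system with $JU\le2^{(1+2\eta)\nu}M^{O(1)}$ and $g_{\max}=O(JU)$. Its indices $i$, $t\in T$, and $k$ range over the assignments to the three groups, and $-\Gamma(i,t,k)/\Omega$ is within $1/4$ of the number of unsatisfied clauses.*

*Proof.* Take $\rho$, $\Omega$, and $\omega_a$ from Lemma 4.3. Pad the first and third groups with dummy variables, and identify their assignments with integers $i,k\in[0,2^\nu)$. Pad the second group to $\rho$ blocks of $b=\lceil\nu/\rho\rceil$ variables. An assignment to it is a sequence $\tau=(\tau_0,\dots,\tau_{\rho-1})$ with $0\le\tau_l<2^b$. Put $B=2^{b+2}$ and
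$$\operatorname{code}(\tau)=\sum_l(4\tau_l+1)B^l.$$
For any integer $z$, let $z[l]=\lfloor z/B^l\rfloor\bmod B$.

Suppose that $z=\operatorname{code}(\tau)+u-v$ for integers $u$ and $v$. The carry into digit $l$ is $-1$, $0$, or $1$. Consequently,
$$(z[l]-u[l]+v[l])\bmod B\ \in\ \{4\tau_l,\ 4\tau_l+1,\ 4\tau_l+2\}.\tag{5}$$
So $\tau_l$ is determined by $z$ and the two digits $u[l]$ and $v[l]$.

Create one table for each pair $(C,A)$, where $C$ is a clause and $A$ is a set of at most $\eta\rho$ blocks. Number the tables $1,\dots,J$, so that $M\le J\le M2^\rho$. For table $j=(C,A)$, let $\pi_j(i)$ record whether $i$ satisfies $C$, together with the digits $(j\cdot i)[l]$ for $l\in A$. Define $\pi'_j(k)$ in the same way for the third group. Both records can be written as integers in $[0,D)$, where $D=2B^{\lfloor\eta\rho\rfloor}$. Set
$$t=2D^2\operatorname{code}(\tau),\qquad \alpha_j(i)=2D^2ji+D\pi_j(i),\qquad \beta_j(k)=2D^2jk-\pi'_j(k),$$
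and let $T$ be the set of these values $t$.

Take $\alpha_0=\pi_0=0$. When $i$ increases by one, $\alpha_j(i)-\alpha_{j-1}(i)$ gains $2D^2$ from its linear term, and the records change it by less than $2D^2$. So $(0,\alpha_1,\dots,\alpha_J)$ is Monge. The same argument applies to $(0,\beta_1,\dots,\beta_J)$.

The argument of table $j$ is
$$2D^2\big(\operatorname{code}(\tau)+ji-jk\big)+D\pi_j(i)+\pi'_j(k).$$
Division with remainder recovers $\operatorname{code}(\tau)+ji-jk$ and both records. By (5), it also recovers $\tau_l$ for every $l\in A$. We may therefore define $g_j$ to be $-\omega_{|A|}$ when neither $i$ nor $k$ satisfies $C$ and every block in $A$ satisfies $C$. In all other cases, including arguments that do not decode, $g_j$ is zero.

Let $\xi_l$ indicate whether block $l$ satisfies $C$. By Lemma 4.3, the sum of the tables of $C$, divided by $-\Omega$, is within $1/(4M)$ of the indicator that $C$ is unsatisfied. Summing over the clauses gives the stated accuracy.

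Finally, take $I=2^\nu$ and $U=2D^2(B^\rho+(J+1)2^\nu)$. We have $4^\rho\le B^\rho\le2^{\nu+3\rho}$ and $2^\rho=M^{O(1)}$. The bounds on $JU$ and $g_{\max}$ follow. Each table entry takes $M^{O(1)}$ time to compute. ∎

Suppose that the planar problem can be solved in $O(n^{3-\varepsilon})$ time, where $0<\varepsilon<1$. The following procedure decides a quantified formula with $\theta=2/3$.

**Algorithm 1.** DECIDE($\Phi$)
**begin**
1. Split the universal variables evenly into two groups, and let the existential variables form the third
2. Build the table system of Lemma 4.4 with $\eta=\varepsilon/6$
3. Build the two-sided instance of Lemma 4.2 and its assembled graph $G$
4. Compute $Z^*$, using positive weights as described in Section 2
5. Recover $\Gamma^*$ by Lemmas 3.2 and 4.2
6. **return** true if and only if $\Gamma^*\ge-\Omega/4$

**end**

If the formula is true, every pair $(i,t)$ has a $k$ that leaves no clause unsatisfied, so $\Gamma^*\ge-\Omega/4$. Otherwise, some pair leaves a clause unsatisfied for every $k$, so $\Gamma^*\le-3\Omega/4$. Hence the answer is correct.

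The graph $G$ is planar and has $n\le2^{(1+\varepsilon/3)N/3}M^{O(1)}$ vertices. Its numbers are bounded by a fixed polynomial in $n$. The total time is
$$2^{(1+\varepsilon/3)(1-\varepsilon/3)N}M^{O(1)}=2^{(1-\varepsilon^2/9)N}M^{O(1)}.$$
This proves our second tight bound.

**Theorem 4.5.** *Assume the ∀∃-CNF hypothesis. For every $\varepsilon>0$, the minmax regret 1-median problem on planar graphs cannot be solved in $O(n^{3-\varepsilon})$ time.*

For an unquantified formula, split the variables evenly between the first two groups and leave the third empty. Apply Lemma 4.4 with $\eta=\varepsilon/4$, and negate every table. Then $\Gamma^*/\Omega$ is within $1/4$ of the minimum number of unsatisfied clauses. An $O(n^{2-\varepsilon})$-time algorithm with $0<\varepsilon<1$ would thus decide satisfiability in $2^{(1-\varepsilon^2/4)N}M^{O(1)}$ time.

**Theorem 4.6.** *Assume the CNF-SAT hypothesis. For every $\varepsilon>0$, the minmax regret 1-median problem on planar graphs cannot be solved in $O(n^{2-\varepsilon})$ time.*

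## 5 Concluding Remarks

On trees, interval weights do not change the asymptotic cost of finding a 1-median [8]. On general graphs and on planar graphs, the ∀∃-CNF hypothesis implies that the exponents attained in [6,22] are optimal. Our reductions rely on exact optimization and on locations inside edges, so they say nothing about approximate solutions or about facilities restricted to vertices.

Two questions remain. The first is whether the tight bounds follow from the CNF-SAT hypothesis alone. The second is whether the cubic bound persists at constant treewidth, since the width of our grids grows with the number of clauses.
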